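# Reductions to Halfspaces Depend on the Representation of Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many concept classes are learned by mapping their examples to points that halfspaces can separate. In Warmuth's framework for such reductions a real number costs one unit. We ask whether this convention matters when the dimension may grow polynomially, and show that it does. Certain decision lists of threshold tests on $n$ input bits reduce to halfspaces in at most $n$ dimensions. Yet every such reduction with integer coordinates needs either $2^{\Omega(n^{1/12})}$ dimensions or that many bits per coordinate. As consequences we obtain an exponential lower bound on threshold-of-majority circuits for a function of small sign-rank, and an exponential lower bound on the number of coins in efficient unbounded-error protocols.

## 1 Introduction

A reduction between learning problems is most informative when it does not hinge on how the data are written down. Warmuth [20] studied the prediction-preserving reductions of [16] from this point of view. He proved that one very simple class does not reduce to monomials, and then observed that it does if an assignment is written as the list of its false variables [20, Theorem 8.16]. His geometric classes, boxes and halfspaces, rest on a further convention: a real number is one symbol.

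We ask whether this convention affects which Boolean classes are reducible. For free reductions to boxes it does not, because each coordinate can be replaced by its rank among the values that occur. For halfspaces, long numbers are known to be necessary if the dimension is held fixed. A reduction, however, may raise the dimension by any polynomial. *Can additional dimensions always replace long numbers?*

We show that they cannot, even when subexponentially many are allowed. After giving definitions (Section 2) and reviewing earlier work (Section 3), we exhibit a class of decision lists that reduces to real halfspaces but not to halfspaces over numbers written in binary (Section 4). The usual lower bound methods apply to all real embeddings and so cannot prove this. We develop one that is sensitive to precision (Sections 5 and 6). We then give consequences for circuits and protocols (Section 7) and open problems (Section 8).

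## 2 Three ways of writing a halfspace

Logarithms are to base two. A representation class $R$ assigns to each representation $r$ a set of words $c(r)$.

**Definition 2.1** [16,20] *$R_1$ is* freely reducible *to $R_2$ (written $R_1\sqsubseteq R_2$) if there are maps $f$ and $g$, with outputs of length polynomial in $s$ and $n$, such that*
$$x\in c_1(r)\iff f(x,s,n)\in c_2(g(r,n))$$
*for all $r\in R_1$ of length at most $s$ and all words $x$ of length at most $n$. If $f$ is also computable in polynomial time, we write $R_1\trianglelefteq R_2$.*

We compare three classes of halfspaces. In each, a word lists the coordinates of a point and a representation lists the coefficients of a linear inequality.

- $R_{real}$: numbers are real, and each number and arithmetic operation costs one unit, as in [20].
- $R_{binary}$: numbers are integers written in binary.
- $R_{sparse}$: numbers are integers, each written as a sign and the list of the positions of its nonzero bits. Positions are written in binary, as in [20, Theorem 8.16].

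Clearly $R_{binary}\trianglelefteq R_{sparse}$, and repeated squaring gives $R_{sparse}\trianglelefteq R_{real}$. The class that will separate them consists of decision lists [18] whose tests are those used to define boxes.

**Definition 2.2** *Let $N=2^\ell$ and $\Omega=\{0,\dots,N-1\}^m$. For signs $\sigma\in\{\pm1\}^m$, thresholds $y\in\Omega$ and a point $x\in\Omega$, let $F_\sigma(x,y)=\sigma_i$ for the largest $i$ with $x_i\ge y_i$. If there is no such $i$, let $F_\sigma(x,y)=1$. In the class $R_{list}$, the triple $(\ell,\sigma,y)$ represents $\{x:F_\sigma(x,y)=1\}$. Points are written as words of $n=m\ell$ bits.*

**Definition 2.3** *Let $D\ge2$ and $B\ge1$ be integers. A $(D,B)$-*embedding *of a $\pm1$-valued function $F$ consists of vectors $u(x)\in\mathbb Z^D$ with entries of absolute value at most $2^B$, and arbitrary vectors $v(y)\in\mathbb R^D$, such that $F(x,y)\langle u(x),v(y)\rangle>0$ wherever $F$ is defined.*

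The least $D$ that is possible with no bound on $B$ is the *sign-rank* of $F$.

## 3 Earlier results on dimension and precision

Sign-rank characterizes unbounded-error communication [15] and measures the limits of learning by embeddings [3]. Strong explicit lower bounds began with Forster [9] and now cover DNF [17], decision lists of equalities [7], and intersections of two halfspaces [5,6]. All of them hold regardless of precision.

Lower bounds on precision are known in a prescribed dimension. Goodman, Pollack and Sturmfels [12] showed that planar order types can require exponentially many bits. Kang and Müller [14] did the same for sphere and dot product representations of graphs. These results do not exclude short coordinates in a larger space. Indeed, Goldmann, Håstad and Razborov [11] showed that one threshold gate with large weights can be replaced by a majority of polynomially many gates with small weights.

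The closest work is that of Hansen and Podolskii [13]. They study polynomials with few monomials that represent a function by their sign on $\{1,2\}^n$. With polynomial degree these have exactly the power of threshold-of-majority circuits. With unbounded degree they still have small sign-rank. As far as we know, it has been open whether unbounded degree adds power, and no superpolynomial gap was known between sign-rank and the least value of $D+B$. We settle both points.

## 4 A reduction that needs long numbers

The positive direction simulates comparisons by large exponents, a device used in [13].

**Theorem 4.1** *$R_{list}\trianglelefteq R_{sparse}$, and $F_\sigma$ has sign-rank at most $m+1$.*

**Proof:** Let $E_i=(2N)^i$ and consider
$$1+\sum_{i=1}^m\sigma_i\,2^{E_i(2x_i-2y_i+1)}. \tag{1}$$
The $i$th exponent has absolute value in $[E_i,E_{i+1})$, and it is positive exactly when $x_i\ge y_i$. The terms are therefore signed distinct powers of two. The largest determines the sign of the sum, which is $F_\sigma(x,y)$.

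The sum is an affine function of the $m$ numbers $2^{2E_ix_i}$, each of which has a sparse encoding of length $O(n)$. Multiplying by a power of two makes the coefficients integers with equally short encodings. □

For the negative direction we fix one list. Given positive integers $k$ and $t$, let
$$w=2k^3,\qquad r=64t^6,\qquad m=wr,\qquad T=2^t,\qquad P=2^{16w},\qquad N=TP.$$
Divide the $m$ coordinates into $w$ consecutive *blocks* of size $r$. Divide the blocks into $2k$ consecutive *groups* of $k^2$ blocks. Put $\sigma_i=(-1)^j$ for $i$ in group $j$, and write $F=F_\sigma$.

We only use pairs with $x\le y$ in every coordinate. On these pairs,
$$F(x,y)=(-1)^j,\quad\text{where $j$ is the last group containing an $i$ with $x_i=y_i$,} \tag{2}$$
and $j=0$ if there is no such group.

**Theorem 4.2** *There is an absolute constant $c>0$ with the following property. If the restriction of $F$ to the pairs $x\le y$ has a $(D,B)$-embedding with $D\le2^{ck}$, then*
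$$B>\frac{2^t}{600\,mD^4}.$$

**Corollary 4.3** *For $t=k$, every $(D,B)$-embedding of $F$ has $\max(D,B)\ge2^{\Omega(n^{1/12})}$. Hence $R_{list}\not\sqsubseteq R_{binary}$ and $R_{sparse}\not\sqsubseteq R_{binary}$.*

**Proof:** Here $n=\Theta(k^{12})$. Either $D>2^{\min(c,1/8)k}$, or Theorem 4.2 gives $B>2^{k/2}/(600m)$.

A free reduction to $R_{binary}$ would give an embedding with $D$ and $B$ polynomial in $n$. If it produces points of several dimensions, give each dimension its own coordinates, including a constant one. One more constant coordinate, with a small negative weight, makes all mismatched words negative. The last claim follows from Theorem 4.1 and transitivity. □

Rule (2) is a decision list of equalities. Chattopadhyay and Mande [7] showed that such lists have large sign-rank on all pairs. On the pairs $x\le y$ the sign-rank is at most $m+1$, so their method cannot give Theorem 4.2.

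## 5 Three tools

The first lemma is the one that depends on precision. Its proof is the exchange argument used for barycentric spanners [1].

**Lemma 5.1** *In any sequence $u_1,u_2,\dots$ of vectors in $\mathbb Z^D$ of Euclidean length at most $2^b$, where $b\ge1$, all but at most $2D^2b$ terms can be written as $u_i=\sum_{j<i}c_ju_j$ with $\sum_j|c_j|\le2D$.*

**Proof:** Maintain a basis of the span of the terms seen so far, chosen from those terms. If the next term is outside the span, add it. If it is inside and some coefficient exceeds $2$ in absolute value, exchange it with the corresponding basis vector. All other terms have the required form.

An exchange more than doubles the volume of the basis. This volume is at most $2^{bD}$, and it is at least $1$ because its square is a positive integer. So there are at most $D$ additions, each followed by at most $bD$ exchanges. □

The second lemma produces new large entries from old ones.

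**Lemma 5.2** *Let $A$ be a $2D\times2D$ matrix of rank at most $D$ with entries in $[-1,1]$. If $|A_{ii}|\ge\delta$ for all $i$, then $|A_{ij}|\ge\delta^2/(4D^2)$ for some $i<j$.*

**Proof:** Let $U$ be the part of $A$ strictly above the diagonal, and let $\mu$ be its largest entry in absolute value. Since $A-U$ is triangular, $|\det(A-U)|\ge\delta^{2D}$. Every singular value of $A-U$ is at most $2D$. Since $A$ has rank at most $D$, the smallest $D$ of them are at most $\|U\|\le2D\mu$. Thus $\delta^{2D}\le(4D^2\mu)^D$. □

The third lemma is a form of the doubling step in Beigel's lower bound for decision lists [2].

**Lemma 5.3** *Let $\Phi$ be a real polynomial with $\Phi(0)=1$, with $|\Phi|\le W$ on the complex unit disc, and with $\Phi(s)\le(1-s)^h$ on $[0,1]$. Let $\Delta=\lceil\log(10W)\rceil$. If $h\ge17\Delta^2$, then $\Phi(s)\le-2$ for some $s\in[0,1]$.*

**Proof:** Otherwise $|\Phi|\le2$ on $[0,1]$. By Cauchy's estimate the coefficients of $\Phi$ have absolute value at most $W$. So its truncation $\Psi$ to degree $\Delta$ is within $W2^{-\Delta}\le0.1$ of $\Phi$ on $[0,\frac12]$. Markov's inequality for polynomials gives $|\Psi'|\le4\Delta^2\cdot2.1$ on this interval. But $\Psi(0)=1$ and $\Psi(1/h)\le1/e+0.1<\frac12$. Hence $h<16.8\Delta^2$, a contradiction. □

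## 6 Proof of the non-reduction

We prove Theorem 4.2. Following Forster [9], we first rescale the embedding so that its matrix is bounded and has many large entries. Short coordinates let us extend the bound to pairs that slightly violate $x\le y$. We then use the rank to find large entries with many equalities $x_i=y_i$. Near those entries, rule (2) forces the matrix to grow beyond its bound.

The following quantities depend only on $D$:
$$\delta_1=\frac1{64D^4},\quad \varepsilon=\Big(\frac{\delta_1}{20D}\Big)^2,\quad K=\Big\lceil\frac{8D}{\varepsilon}\Big\rceil,\quad \delta_2=\frac{\varepsilon}{8D^2},\quad \rho=\frac{\varepsilon}{4K^2},$$
$$L=\Big\lceil\frac{8D}{\rho}\Big\rceil,\quad \delta_3=\frac{\rho\,\delta_2^2}{8D^2L^2},\quad W=\frac{3D}{\delta_3},\quad \Delta=\lceil\log(10W)\rceil.$$
Since $W=D^{O(1)}$, we can choose $c$ so that $D\le2^{ck}$ implies $k\ge11\Delta$. Then $K,L\le W\le2^k/10$. We assume that an embedding exists with
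$$T\ge600\,mD^4B \tag{3}$$
and derive a contradiction.

Divide $\Omega$ into $T^m$ cubes of side $P$, called *cells*. The cell of $x$ is indexed by $\bar x=(\lfloor x_i/P\rfloor)_i$. Inequalities between vectors, strict or not, are required in every coordinate.

### 6.1 Rescaling the embedding

**Lemma 6.1** *There is an $\Omega\times\Omega$ matrix $A$ of rank at most $D$ such that*

(a) *$F(x,y)A(x,y)\ge0$ whenever $x\le y$;*

(b) *$|A(x,y)|\le1$ whenever $\bar x\le\bar y$;*

(c) *there are at least $0.4|\Omega|$ pairs $(x,y)$, with distinct rows and distinct columns, for which $\bar x<\bar y$ and $|A(x,y)|\ge1/(4D)$.*

**Proof:** For each $y$, the system $F(x,y)\langle u(x),v\rangle\ge1$, taken over all $x\le y$, is feasible. By Cramer's rule it has an integer solution with entries of absolute value at most $D!\,2^{BD}$. Use this solution as $v(y)$, and put $M(x,y)=\langle u(x),v(y)\rangle$ and $H=5D^2B$. Then $1\le|M(x,y)|\le2^H$ for $x\le y$.

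Form the bipartite graph of pairs with $\bar x<\bar y$, with weights
$$\omega(x,y)=H+\lceil\log|M(x,y)|\rceil\in[H,2H].$$
The matching $x\mapsto x+(P,\dots,P)$ has at least $(1-m/T)|\Omega|$ edges. A matching of maximum weight has at least half as many, hence at least $0.49|\Omega|$ by (3).

Egerváry's duality theorem [19, Chapter 17] supplies nonnegative integers $\alpha(x),\beta(y)$ with $\alpha(x)+\beta(y)\ge\omega(x,y)$ on all edges. Equality holds on the maximum matching, and unmatched vertices have value zero. In particular all values are at most $2H$. Put
$$M'(x,y)=2^{H-\alpha(x)-\beta(y)}M(x,y).$$
Then $|M'|\le1$ on all edges, and $|M'|\ge\frac12$ on the matching. Also $M'(x,y)=\langle u'(x),2^{-H-\beta(y)}v(y)\rangle$, where $u'(x)=2^{2H-\alpha(x)}u(x)$ is an integer vector of length at most $2^{3H}$.

Partition $\Omega$ into maximal increasing progressions with difference $(P,\dots,P)$. There are at most $m|\Omega|/T$ of them. Apply Lemma 5.1 to $u'$ along each. Each has at most $30D^4B$ exceptional rows, so by (3) there are at most $|\Omega|/20$ in total.

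Any other row $x$ of $M'$ is a combination, of total weight at most $2D$, of rows $x'$ with $\bar x'<\bar x$. It therefore satisfies $|M'(x,y)|\le2D$ whenever $\bar x\le\bar y$. Let $A$ be $M'/(2D)$ with the exceptional rows replaced by zero. □

From here on we use only Lemma 6.1.

### 6.2 Heavy pairs with a common corner

**Definition 6.2** *A pair of cells $a<b$ is* heavy *if the mean of $A^2$ over $a\times b$ is at least $\varepsilon$. A* split *$I$ is an $m$-tuple of dyadic subintervals of $\{0,\dots,T-1\}$, each of length at least two. The products of their left halves and of their right halves are the sets of cells $I^-$ and $I^+$.*

Each pair $a<b$ lies in $I^-\times I^+$ for exactly one split. Each cell lies in $I^+$ for at most $t^m$ splits, so $\sum_I|I^+|\le t^mT^m$.

**Lemma 6.3** *Let $\gamma=1/(40Dt^m)$. For at least $T^m/5$ cells $a$ there is a split $I$ such that $a\in I^-$ and $(a,b)$ is heavy for at least $\gamma|I^+|$ cells $b\in I^+$.*

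**Proof:** Write $A(x,y)=\langle u_x,v_y\rangle$ with vectors in $\mathbb R^D$. Let $\Sigma$ be the mean of $u_xu_x^{\mathsf T}$ over a cell, and let $\Sigma^\dagger$ be its pseudoinverse. The mean of $u_x^{\mathsf T}\Sigma^\dagger u_x$ over the cell is at most $D$. Call $x$ *typical* if this quantity is at most $20D$. At most a twentieth of the rows are not typical. For a typical row, Cauchy–Schwarz gives $\langle u_x,v\rangle^2\le20D\,v^{\mathsf T}\Sigma v$ for every $v$.

Define typical columns in the same way. If $x$ and $y$ are typical, then $A(x,y)^2$ is at most $(20D)^2$ times the mean of $A^2$ over $\bar x\times\bar y$. So for typical $x$ and $y$ with $\bar x<\bar y$,
$$|A(x,y)|\ge\delta_1\quad\Longrightarrow\quad(\bar x,\bar y)\text{ is heavy}. \tag{4}$$

At least $0.3|\Omega|$ of the pairs in Lemma 6.1(c) have both members typical. Call such a pair $(x,y)$, with split $I$, *poor* if $\bar x$ has fewer than $\gamma|I^+|$ heavy partners in $I^+$.

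On the poor pairs with a given split $I$, draw an arc from $(x,y)$ to $(x',y')$ when $|A(x,y')|\ge\delta_1$. Every vertex has a loop. By (4), every out-degree, counting the loop, is less than $d_I=\gamma|I^+|P^m$. By Turán's theorem, at least a fraction $1/(2d_I)$ of the vertices are pairwise nonadjacent. By Lemma 5.2, no $2D$ vertices are pairwise nonadjacent.

Thus $I$ has at most $4Dd_I$ poor pairs. Summing over $I$ gives at most $4D\gamma t^m|\Omega|=0.1|\Omega|$ poor pairs. The remaining $0.2|\Omega|$ pairs have distinct rows, which occupy at least $T^m/5$ cells. □

**Definition 6.4** *A* transversal *is a set $z$ containing one coordinate from each block. The* $z$-corner *of a pair of cells $(a,b)$ is the cell that agrees with $b$ on $z$ and with $a$ elsewhere.*

**Lemma 6.5** *There are a cell $p$, heavy pairs $(a^1,b^1),\dots,(a^K,b^K)$, and transversals $z^1,\dots,z^K$, such that $p$ is the $z^e$-corner of $(a^e,b^e)$ for every $e$, and any two of the transversals share fewer than $w/3$ coordinates.*

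**Proof:** For each cell $a$ given by Lemma 6.3, fix its split $I(a)$ and its set $V(a)\subseteq I(a)^+$ of heavy partners. A subscript $z$ denotes projection to $z$.

Every coordinate lies in a fraction $1/r$ of the $r^w$ transversals. Shearer's inequality [8] therefore says that the geometric mean of $|V(a)_z|$ is at least $|V(a)|^{1/r}$. For the product set $I(a)^+$ it holds with equality. So the arithmetic mean of $|V(a)_z|/|I(a)^+_z|$ is at least $\gamma^{1/r}$. This is at least $t^{-w}/2$, because $2^r\ge T\ge40D$. Hence
$$\sum_a\sum_z\frac{|V(a)_z|}{|I(a)^+_z|}\ \ge\ \frac{T^mr^w}{10\,t^w}. \tag{5}$$

Call $(p,z)$ *good* if $p$ is the $z$-corner of a heavy pair. Each element of $V(a)_z$, together with the coordinates of $a$ outside $z$, determines a good pair. Charge $1/|I(a)^+_z|$ to that pair. The total charge is the left side of (5).

Now fix $(p,z)$. There are at most $t^w$ choices of intervals on $z$ whose right halves contain $p_z$. For each choice, $a_z$ lies in the product of the left halves and $a$ agrees with $p$ elsewhere. So each choice contributes a charge of at most one.

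It follows that there are at least $T^mr^w/(10t^{2w})$ good pairs. Some $p$ therefore has at least $r^w/(10t^{2w})$ good transversals. A transversal shares $w/3$ or more coordinates with at most $2^wr^{2w/3}$ transversals. Since $r^{1/3}=4t^2$, greedy selection yields at least $2^w/10\ge K$ transversals as required. □

### 6.3 Passing to a single cell

**Lemma 6.6** *There are a set $J$ of more than $2w/3$ coordinates, at most one from each block, and a matrix $G$ with rows and columns indexed by $\{0,\dots,P-1\}^J$, such that*

(a) *$G$ has rank at most $D$ and all its entries lie in $[-1,1]$;*

(b) *if $\xi\le\eta$, then $(-1)^jG(\xi,\eta)\ge0$, where $j$ is the last group containing an $i\in J$ with $\xi_i=\eta_i$, or $j=0$ if there is none;*

(c) *$|G(\xi,\xi)|\ge\delta_2$ for at least a fraction $\rho$ of all $\xi$.*

**Proof:** Take the objects of Lemma 6.5, and choose a uniform point $\pi$ in the cell $p$. For each $e$, choose $x^e$ in the cell $a^e$ agreeing with $\pi$ outside $z^e$, and $y^e$ in the cell $b^e$ agreeing with $\pi$ on $z^e$. Choose all remaining coordinates uniformly and independently. Then $(x^e,y^e)$ is uniform on $a^e\times b^e$. Moreover $x^e\le\pi\le y^{e'}$ for all $e,e'$, so $|A(x^e,y^{e'})|\le1$.

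By heaviness, $A(x^e,y^e)^2\ge\varepsilon/2$ with probability at least $\varepsilon/2$. The number of such $e$ is at most $K$ and has mean at least $K\varepsilon/2$. So with probability at least $\varepsilon/4$ it is at least $K\varepsilon/4\ge2D$. In that event Lemma 5.2 gives $e\ne e'$ with $|A(x^e,y^{e'})|\ge\delta_2$. Some fixed pair $e\ne e'$ therefore has this property with probability at least $\rho$.

Let $J=z^{e'}\setminus z^e$. On $J$, both $x^e$ and $y^{e'}$ equal $\pi$. If $i\notin J$, then $i\in z^e$ or $i\notin z^{e'}$, and in either case $a^e_i<b^{e'}_i$. The coordinates of $x^e$ and $y^{e'}$ outside $J$ are independent of $\pi_J$. Fix them so that the probability remains at least $\rho$.

Let $G$ be the submatrix of $A$ obtained by letting the $J$-coordinates of the row and of the column range separately over the cell $p$. Index them by their offsets in the cell. We have just proved (c). Parts (a) and (b) follow from Lemma 6.1 and (2). □

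### 6.4 The contradiction

Extend $G$ by zero to $\mathbb Z^J\times\mathbb Z^J$. This preserves (a) and (b) of Lemma 6.6. Let
$$Q=2^{15w},\qquad S=\sum_{\nu=1}^Q\frac1\nu\ge10w.$$
Let $\tau\in\{1,\dots,Q\}^J$ have independent coordinates, each equal to $\nu$ with probability $1/(\nu S)$. Distributions spread over many scales play a similar role in lower bounds for comparison [4].

**Lemma 6.7** *For some integer $d\ge1$,*
$$\mathbf E_\tau\ P^{-|J|}\sum_\xi G(\xi,\xi+d\tau)\ \ge\ \delta_3.$$

**Proof:** Fix $\tau$. Let $Z(\xi)$ count the points among $\xi+\tau,\dots,\xi+L\tau$ whose diagonal entry has absolute value at least $\delta_2$. Then $\sum_\xi Z(\xi)\ge L\rho P^{|J|}$.

Since $P\ge2wLQ$, at most $(P+LQ)^{|J|}\le2P^{|J|}$ points have $Z(\xi)>0$. Those with $Z(\xi)<2D$ contribute at most $4DP^{|J|}\le L\rho P^{|J|}/2$ to the sum. So at least $\rho P^{|J|}/2$ points have $Z(\xi)\ge2D$. Applying Lemma 5.2 at each of them gives
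$$\sum_{1\le s<s'\le L}\ \sum_\xi|G(\xi+s\tau,\xi+s'\tau)|\ \ge\ \frac{\rho\,\delta_2^2}{8D^2}\,P^{|J|}.$$
These entries involve no equalities, so they are nonnegative by Lemma 6.6(b). Average over $\tau$, take the best pair $s<s'$, and put $d=s'-s$. □

For $\lambda\in[0,1]^J$, let $\zeta$ have independent coordinates, with $\zeta_i=0$ with probability $\lambda_i$ and $\zeta_i=d\tau_i$ otherwise. Define
$$q(\lambda)=\mathbf E_\zeta\ P^{-|J|}\sum_\xi G(\xi,\xi+\zeta).$$
This is a multilinear polynomial, and $q(0)\ge\delta_3$ by Lemma 6.7.

**Lemma 6.8** *$|q(\lambda)|\le3D$ for all complex $\lambda$ with $\max_i|\lambda_i|\le1$.*

**Proof:** Among the rows of $G$, choose a basis of the row space of maximum volume. Every row has coefficients in $[-1,1]$ in this basis. So $G(\xi,\eta)=\sum_jg_j(\xi)h_j(\eta)$ with at most $D$ terms, where all the functions are bounded by $1$ and vanish outside $\{0,\dots,P-1\}^J$.

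Let $\varphi(\theta)=S^{-1}\sum_{\nu\le Q}e^{\mathrm i\nu\theta}/\nu$. Taking Fourier transforms on $\mathbb Z^J$, with the uniform probability measure on the torus, gives
$$q(\lambda)=P^{-|J|}\sum_j\int\overline{\hat g_j(\theta)}\,\hat h_j(\theta)\prod_{i\in J}\big(\lambda_i+(1-\lambda_i)\varphi(d\theta_i)\big)\,\mathrm d\theta.$$
By Cauchy–Schwarz and Parseval, $\int|\hat g_j\hat h_j|\le P^{|J|}$.

We claim that $\varphi(\theta)$ is always within $5/S$ of the real interval $[0,1]$. We may assume $0<|\theta|\le\pi$. In the sum defining $S\varphi(\theta)$, the terms with $\nu\le1/|\theta|$ have total real part in $[0,S]$, and total imaginary part at most $1$ in absolute value. By Abel summation, the other terms sum to at most $|\theta|/|\sin(\theta/2)|\le\pi$ in absolute value. This proves the claim.

Each factor of the product thus has absolute value at most $|\varphi|+|1-\varphi|\le1+10/S\le1+1/w$. Hence $|q(\lambda)|\le D(1+1/w)^w\le3D$. □

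**Proof of Theorem 4.2:** Let $J_j$ be the part of $J$ in group $j$. Call the group *full* if $|J_j|\ge k^2/6$. Since $k\ge11\Delta$, a full group has $|J_j|\ge17\Delta^2$.

The set $J$ misses fewer than $2k^3/3$ blocks, and it misses more than $5k^2/6$ blocks of each group that is not full. So fewer than $4k/5$ groups are not full. Consequently more than $k/5$ of the pairs $(1,2),(3,4),\dots,(2k-1,2k)$ consist of two full groups.

Suppose that group $j$ is full, that $\lambda\in[0,1]^J$ is supported on earlier groups, and that $(-1)^{j-1}q(\lambda)\ge\delta_3$. Put
$$\Phi(s)=q(\lambda+s\mathbf 1_{J_j})/q(\lambda).$$
With probability $(1-s)^{|J_j|}$, no coordinate of $\zeta$ in $J_j$ is zero. The conditional expectation in the numerator is then $q(\lambda)$. Otherwise $j$ is the last group with an equality, and by Lemma 6.6(b) every term is zero or opposite in sign to $q(\lambda)$. Hence $\Phi(s)\le(1-s)^{|J_j|}$ on $[0,1]$.

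By Lemma 6.8, $|\Phi|\le W$ on the unit disc. Lemma 5.3 now gives an $s\in[0,1]$ such that adding $s\mathbf 1_{J_j}$ to $\lambda$ reverses the sign of $q$ and at least doubles its absolute value.

Start from $\lambda=0$, and apply this step to both groups of each full pair in increasing order. We reach a point of $[0,1]^J$ at which
$$|q|\ge4^{k/5}\delta_3>W\delta_3=3D.$$
This contradicts Lemma 6.8, so (3) is false. □

## 7 Consequences for circuits and protocols

In the next two corollaries $F$ is the function of Corollary 4.3, regarded as a function of the $2n$ bits of $x$ and $y$. It is a decision list of linear threshold functions and has sign-rank at most $n$.

**Corollary 7.1** *Every threshold-of-majority circuit for $F$ has $2^{\Omega(n^{1/12})}$ wires, whatever the weights of its top gate. On the other hand, $F$ is the sign of a polynomial with at most $n$ monomials on $\{1,2\}^{2n}$.*

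**Proof:** As in [10], the output of a majority gate is determined by $y$ and the number of its true wires that come from $x$. The indicators of these numbers, together with a constant, form an embedding with $B=1$ and $D$ linear in the number of wires. Apply Corollary 4.3.

For the second claim, encode each bit $b$ as $2^b$. Each term of (1) becomes a monomial with integer exponents. Multiplying by one positive monomial removes the negative exponents. □

Thus unbounded degree does add power in the model of [13]. Also, the separation in [7], which uses a list of exact threshold tests, holds for a list of ordinary threshold tests, although with a smaller exponent.

**Corollary 7.2** *$F$ has an unbounded-error protocol that communicates $O(\log n)$ bits. If such a protocol communicates $C$ bits, and the holder of $x$ always tosses at most $R\ge1$ fair coins, then $C+\log R=\Omega(n^{1/12})$.*

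**Proof:** The first claim follows from the sign-rank bound and [15]. For the second, the acceptance probability is a sum, over at most $2^C$ transcripts, of products $\alpha(x)\beta(y)$. Each $2^R\alpha(x)$ is an integer in $[0,2^R]$. Subtracting $\frac12$ gives a $(2^C+1,R)$-embedding. □

Finally, the bound on precision is nearly exact.

**Corollary 7.3** *Let $t=k^4$. For every $D$ with $m+1\le D\le2^{ck}$, the least $B$ for which rule (2) has a $(D,B)$-embedding is $N^{1\pm o(1)}$ as $k\to\infty$.*

**Proof:** Here $\log N=k^4+32k^3$, so Theorem 4.2 gives $B\ge N\,2^{-O(k^3)}$. Conversely, for $x\le y$ the sum $1+\sum_i\sigma_i2^{(m+1)(x_i-y_i)+i}$ has sign $F(x,y)$. It gives an embedding with $D=m+1$ and $B=(m+1)N$. □

## 8 Conclusion

Whether a Boolean class reduces to halfspaces depends on how numbers are written, and the dependence survives any polynomial increase in dimension. In particular, small sign-rank does not ensure an embedding whose points can be written in binary with polynomially many bits. This is a statement about reductions only: $R_{list}$ is learnable by the greedy algorithm for decision lists [18].

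We have not optimized the exponent $1/12$. Our lists also need a growing number of attributes, and we do not know whether a class of constant sign-rank can fail to reduce freely to $R_{binary}$.

The method says nothing about $R_{sparse}$ as a target, since Lemma 5.1 is too weak for numbers with long exponents. We expect a second separation.

**Conjecture** There is a class $R$ over a finite alphabet with $R\sqsubseteq R_{real}$ and $R\not\sqsubseteq R_{sparse}$.
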